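# Building Hypernode Graph Kernels from Graphs: The Optimal Depth of Nested Kernel Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ricatte, Gilleron and Tommasi proved that hypernode graph kernels are strictly more general than graph kernels, and conjectured that convex combinations of graph kernels fill the gap. We measure this gap. The *depth* of a kernel is the number of rounds of pseudoinversion and convex combination needed to build it from graph Laplacians. We prove that every connected hypernode graph kernel on $n\ge4$ nodes has depth $\log_{n-2}\log_2(4H)+O(1)$, where $H$ is the size of the integers needed to write its hyperedges. For kernels of condition number at most $\kappa$, approximation within a factor $K\le\kappa/2$ using graphs on $N\ge n$ nodes requires worst-case depth $\log_{N-2}\log_2(\kappa/K)+O(1)$. In both results the upper and lower bounds match up to an absolute additive constant. We also disprove the conjecture for every $n\ge3$, and we describe exactly the class that graph kernels generate under the two operations.

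**Keywords:** Hypernode Graphs, Graph Laplacians, Graph Kernels, Multiple Kernel Learning, Geometry of Numbers.

## 1. Introduction

A graph Laplacian expresses that linked individuals should have similar values. In some networks, such as those arising from team games, the available information compares two groups instead. Ricatte et al. (2014) introduced hypernode graphs for this setting, with Laplacians and kernels to which spectral learning algorithms apply. For any such extension, one wants to know how much of it can be simulated with ordinary graphs. Agarwal et al. (2006), for instance, reduced several hypergraph Laplacians to graph constructions.

The long version of the work on hypernode graphs (Ricatte et al., n.d.) gives a qualitative answer. Its Proposition 3 identifies hypernode graph Laplacians, and hence their kernels, with the positive semidefinite matrices whose rows sum to zero. Its Proposition 10 exhibits a hyperedge whose smooth functions no graph can reproduce, even with added nodes. That argument uses null spaces, so it does not address connected hypernode graphs or approximation. In fact, the kernel of the separating example is a limit of kernels of weighted paths. The authors also note that their class is closed under pseudoinversion and convex combination. They conjecture that it is the convex hull of the graph kernels, the kind of combination used for learning by Argyriou et al. (2005).

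In this paper, we replace the strict inclusion by a sharp hierarchy. Graph Laplacians have depth $0$, and a convex combination of pseudoinverses of matrices of depth at most $k$ has depth at most $k+1$. The conjecture says that depth $1$ always suffices. We determine the depth of every connected hypernode graph kernel on at least four nodes, up to an additive constant that depends on neither the kernel nor the number of nodes. The depth is always finite, but it is unbounded already on four nodes.

We then allow approximation and added nodes, and obtain the optimal trade-off between depth, accuracy and number of nodes. In the worst case, a convex combination of graph kernels improves by at most a constant factor on the kernel of the complete graph. We also characterize the matrices of finite depth, connected or not, which gives a corrected form of the conjecture. We know of no earlier answer to the conjecture and no earlier bound on the depth.

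Several ingredients come from earlier work. Combining sums and inverses of matrices goes back to the series and parallel addition of Anderson and Duffin (1969). Our lower bound iterates a Cauchy–Binet expansion which, for graphs, is the known forest formula for the kernel (see Chung and Zeng, 2021). Decompositions into integer rank-one matrices are taken from Tropp (2015).

The main work is in the upper bound. It leads to the process that repeatedly replaces a set of integer vectors by the normals of the hyperplanes they span. In the projective plane, this is the classical iteration of joins and intersections. Ismailescu and Radoičić (2004) studied the density of its limit, and Cooper and Walters (2010) proved doubly exponential growth, with a gap between their exponents. We show, in every dimension, that the process reaches *all* rational points of bounded height at the fastest possible rate, up to a bounded delay.

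## 2. Hypernode Graphs and Nested Kernel Combinations

Let $V=\{1,\dots,n\}$, let $E=\mathbf 1^\perp\subset\mathbb R^n$, and let $J$ be the orthogonal projector on $E$. Graphs are undirected, have nonnegative weights, and may be disconnected. We write $A\preceq B$ when $B-A$ is positive semidefinite.

A hyperedge can be encoded by its gradient, a nonzero vector $u\in E$. The positive and negative entries of $u$ mark the two groups, and node $i$ has weight $u_i^2$. The Laplacian of a hypernode graph is $\Delta=\sum uu^T$, summed over its hyperedges, and its kernel is the pseudoinverse $\Delta^\dagger$. Laplacians and kernels thus range over the same cone
$$\mathcal L=\{\Delta=\Delta^T:\ \Delta\succeq0,\ \Delta\mathbf 1=0\}.$$
We call $\Delta\in\mathcal L$ *connected* if $\mathrm{Null}(\Delta)=\mathrm{Span}(\mathbf 1)$. Its *condition number* is then that of its restriction to $E$. Interiors and closures of sets of matrices are taken in the space of symmetric operators on $E$.

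**Definition 1** *Let $\mathcal C_0$ be the set of graph Laplacians on $V$, and let*
$$\mathcal C_{k+1}=\mathrm{conv}\{A^\dagger:A\in\mathcal C_k\}.$$
*The* depth *of $\Delta\in\mathcal L$ is the least $k$ with $\Delta\in\mathcal C_k$, or $\infty$ if there is none.*

Each $\mathcal C_k$ is a convex cone, since $(tA)^\dagger=A^\dagger/t$ for $t>0$. The kernel of a single edge is again the Laplacian of a single edge. Hence $\mathcal C_0\subset\mathcal C_1$, and $\mathcal C_k\subset\mathcal C_{k+1}$ by induction. The union $\mathcal C_\infty$ is the smallest class that contains the graph kernels and is closed under convex combination and pseudoinversion. The conjecture of Ricatte et al. is that $\mathcal C_1=\mathcal L$.

**Definition 2** *The* height $\mathrm{ht}(\Delta)$ *is the least integer $H\ge1$ such that $\Delta$ is a nonnegative combination of matrices $uu^T$ with $u\in\mathbb Z^n\cap E$ and $\|u\|_\infty\le H$, or $\infty$ if there is none.*

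In other words, $\Delta$ is the Laplacian of a hypernode graph in which the node contributions to each hyperedge are proportional to integers at most $H$. Connected matrices have finite height, even if their entries are irrational.

**Lemma 3** *If $n\ge3$ and $\Delta$ is connected with condition number at most $\rho$, then $\mathrm{ht}(\Delta)\le n^2\sqrt\rho$.*

**Proof** Theorem 1.1 of Tropp (2015) writes any positive definite $d\times d$ matrix of condition number $c$ as a positive combination of matrices $zz^T$, with $z\in\mathbb Z^d$ and $\|z\|_\infty\le1+\frac12\sqrt{(d-1)c}$. Let $\Phi$ have columns $e_i-e_n$ for $i<n$, and write $\Delta=\Phi A\Phi^T$. The eigenvalues of $\Phi^T\Phi$ are $1$ and $n$, so $A$ has condition number at most $n\rho$. The vectors obtained for $A$ satisfy $\|z\|_\infty\le n\sqrt\rho$, and we take $u=\Phi z$. ■

Our main result is that the height determines the depth.

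**Theorem 4** *For every $n\ge4$ and every connected $\Delta\in\mathcal L$,*
$$-2\ \le\ \mathrm{depth}(\Delta)-\log_{n-2}\log_2\big(4\,\mathrm{ht}(\Delta)\big)\ \le\ 51 .$$

## 3. Depth and Height

This section proves Theorem 4, apart from a statement on integer vectors whose proof is in Appendix A. We set $d=n-1$ and $m=n-2$. Note that $\log_2n\le m$ when $n\ge4$.

### 3.1 Small Depth Implies Small Height

We say that $M\in\mathcal L$ *splits* along a partition of $V$ if it is block diagonal for this partition and every diagonal block is connected. A $1\times1$ zero block is connected. We write $\mathcal C_k(B)$ for the class built on the node set $B$.

**Lemma 5** *Every $M\in\mathcal C_k$ splits along some partition, and its block on each part $B$ belongs to $\mathcal C_k(B)$.*

**Proof** For $k=0$, take the connected components. Pseudoinversion acts block by block and preserves null spaces. A positive combination of split matrices is block diagonal along the finest common coarsening of their partitions. Its null space is the intersection of their null spaces, that is, the functions constant on each part of this coarsening. So it splits.

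Extension by zeros commutes with sums and pseudoinverses, and therefore maps $\mathcal C_k(B')$ into $\mathcal C_k(B)$ when $B'\subset B$. The assertion on the blocks follows by the same induction. ■

**Proposition 6** *Let $n\ge4$. Every member of $\mathcal C_k$ is a nonnegative combination of matrices $uu^T$ with $u\in\mathbb Z^n\cap E$ and $\|u\|_2\le n^{m^k}$.*

**Proof** Let $\eta_0=\sqrt n$ and $\eta_{k+1}=\sqrt n\,\eta_k^m$, so that $\eta_k=n^{(1+m+\dots+m^k)/2}\le n^{m^k}$. We prove the bound $\eta_k$ by induction. For $k=0$, the vectors are the $e_i-e_j$.

Let $A=\sum_iw_iv_iv_i^T\in\mathcal C_k$ be nonzero, with $w_i>0$ and integer vectors $v_i$ of norm at most $\eta_k$. Let $U$ be its range and $r=\dim U$. Computing determinants in an orthonormal basis of $U$, the Cauchy–Binet formula gives, for $y\in U$,
$$\det(A)\,y^TA^\dagger y=\det(A+yy^T)-\det A=\sum_{|I|=r-1}\Big(\prod_{i\in I}w_i\Big)\det\big((v_i)_{i\in I},y\big)^2. \tag{1}$$
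Thus $A^\dagger$ is a nonnegative combination of matrices $xx^T$, where each $x\in U$ is orthogonal to $r-1$ independent vectors $v_i$.

By Lemma 5, $U^\perp$ is spanned by $n-r\ge1$ indicator vectors. So $x$ is orthogonal to $n-1$ independent integer vectors, and is parallel to the vector of their signed maximal minors. This is an integer vector. By Hadamard's inequality, its norm is at most $\eta_k^{r-1}n^{(n-r)/2}\le\sqrt n\,\eta_k^{n-2}=\eta_{k+1}$. ■

If $\Delta\in\mathcal C_k$, we obtain $\log_2(4\,\mathrm{ht}(\Delta))\le2+m^{k+1}\le m^{k+2}$. This is the lower bound of Theorem 4.

### 3.2 Small Height Implies Small Depth

In the limit, one pseudoinversion produces the normal of a hyperplane.

**Lemma 7** *Let $0\ne x\in E$. If $E\cap x^\perp$ is spanned by vectors $v_1,\dots,v_s$ with $v_iv_i^T\in\overline{\mathcal C_k}$, then $xx^T\in\overline{\mathcal C_{k+1}}$.*

**Proof** The matrix $J$ is the Laplacian of a complete graph, so $A_\varepsilon=\varepsilon J+\sum_iv_iv_i^T$ lies in $\overline{\mathcal C_k}$ for $\varepsilon>0$. It is invertible on $E$, and continuity of inversion gives $\varepsilon A_\varepsilon^\dagger\in\overline{\mathcal C_{k+1}}$. As $\varepsilon\to0$, this matrix tends to $xx^T/\|x\|_2^2$. ■

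For a set $X$ of nonzero vectors of $\mathbb Z^d$, define
$$X^\star=\{x\in\mathbb Z^d\setminus\{0\}:\ X\cap x^\perp\text{ spans }x^\perp\}.$$
Let $S_0$ consist of the vectors $e_i$ and $e_i-e_j$ ($i\ne j$), and let $S_{k+1}=S_k^\star$. For real $H\ge1$, let $\mathcal B(H)=\{x\in\mathbb Z^d:0<\|x\|_\infty\le H\}$.

**Theorem 8** *For all integers $d\ge3$ and $j\ge1$, we have $\mathcal B\big(2^{(d-1)^j}\big)\subset S_{j+50}$.*

The proof is in Appendix A. The difficulty is that one step cannot raise the size of a full box to a power close to $d-1$, because some hyperplanes are not spanned by short integer vectors. We show that *almost* full boxes do grow at this rate, with no increase in the proportion of missing vectors. Two final steps recover the missing vectors.

For $d=3$, the set $S_0$ represents the six lines through pairs of $e_1,e_2,e_3,(1,1,1)$. For $k\ge2$, $S_{2k-3}$ then represents the $n_k$ points at stage $k$ of the process of Cooper and Walters (2010), who proved $c_14^{1.0488^k}\le n_k\le c_24^{4^k}$. Together with their upper bound, Theorem 8 gives $\log n_k=\Theta(4^k)$.

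**Proof of the upper bound in Theorem 4** Define isomorphisms $\varphi_k:\mathbb R^d\to E$ by
$$\varphi_k(x)=\Big(x,-\sum_ix_i\Big)\quad(k\text{ even}),\qquad\varphi_k(x)=J(x,0)\quad(k\text{ odd}).$$
They satisfy $\varphi_k(x)^T\varphi_{k+1}(y)=x^Ty$, and $\varphi_0$ maps $S_0$ to gradients of edges. By Lemma 7 and induction,
$$\varphi_k(x)\varphi_k(x)^T\in\overline{\mathcal C_k}\qquad\text{for all }x\in S_k.$$

Let $H=\mathrm{ht}(\Delta)$ and $k=\lceil\log_m\log_2(4H)\rceil+50$. Theorem 8 gives $\mathcal B(4H)\subset S_k$. Every nonzero $u\in\mathbb Z^n\cap E$ with $\|u\|_\infty\le2H$ equals $\varphi_k(x)$ for some $x\in\mathcal B(4H)$: take $x_i=u_i$ if $k$ is even, and $x_i=u_i-u_n$ if $k$ is odd. Hence the cone $\mathcal Z$ generated by these matrices $uu^T$ lies in $\overline{\mathcal C_k}$.

It remains to remove the closure. Write $\Delta$ as in Definition 2, with positive coefficients. Since $\Delta$ is connected, the vectors used include a basis $v_1,\dots,v_d$ of $E$. The matrices $v_iv_i^T$ and $(v_i\pm v_j)(v_i\pm v_j)^T$, for $i<j$, belong to $\mathcal Z$ and span the symmetric operators on $E$. Their sum is $(2d-1)\sum_iv_iv_i^T$.

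So $\Delta$ is a member of $\mathcal Z$ plus a strictly positive combination of a spanning subset of $\mathcal Z$. It is therefore interior to $\mathcal Z$, and to $\overline{\mathcal C_k}$. In finite dimension, a convex set and its closure have the same interior. Thus $\Delta\in\mathcal C_k$. ■

## 4. Approximation and Graph Expansions

We now ask whether depth can be saved by tolerating an error or by adding nodes. For $K\ge1$, we call $M$ a *$K$-approximation* of $\Delta$ if $\Delta\preceq M\preceq K\Delta$. Our lower bounds use test matrices of the same shape as the example in Section 4 of Tropp (2015).

**Lemma 9** *Let $n\ge3$ and $H,\kappa\ge1$. There is a connected $\Gamma\in\mathcal L$ of condition number $\kappa$ with the following property. Let $M$ be a nonnegative combination of matrices $xx^T$ whose vectors satisfy*
$$|x_1-2Hx_2|\ge H|x_2|. \tag{2}$$
*If $\Gamma/K\preceq M\preceq\Gamma$, then $\kappa\le71KH^2$.*

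**Proof** Let $u=(2H,1,-2H-1,0,\dots,0)$, so that $\|u\|_2^2\le14H^2$. Take $\Gamma=J+suu^T$ with $1+s\|u\|_2^2=\kappa$. The vector $f=e_1-2He_2$ is orthogonal to $u$. Hence
$$H^2s/K\le H^2M_{22}\le f^TMf\le f^T\Gamma f\le\|f\|_2^2\le5H^2,$$
where the second inequality follows from (2). Thus $s\le5K$ and $\kappa\le1+70KH^2$. ■

### 4.1 Convex Combinations of Graph Kernels

A connected matrix of condition number $\kappa$ always has a $\kappa$-approximation by a multiple of $J$, which is the kernel of a complete graph. In the worst case, using all graphs together gains only a constant factor.

**Proposition 10** *For all $n\ge3$ and $\kappa\ge1$, some connected hypernode graph kernel of condition number $\kappa$ has no $K$-approximation in $\mathcal C_1$ with $K<\kappa/71$. In particular, $\mathcal C_1\ne\mathcal L$.*

**Proof** Apply (1) to a graph Laplacian. An independent set of $r-1$ edges is a spanning forest that cuts one component into two parts and spans each of the others. The corresponding vector $x$ is constant on every tree and sums to zero on every component. So it takes exactly one positive value and one negative value. Consequently $x_1=x_2$ or $x_1x_2\le0$, and in both cases (2) holds with $H=1$. Apply Lemma 9 to the approximation divided by $K$. ■

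The same proof shows that $M_{11}-4M_{12}+3M_{22}\ge0$ on $\overline{\mathcal C_1}$. The single hyperedge with gradient $(2,1,-3)$ violates this inequality, so the conjecture fails even if limits are allowed.

### 4.2 Optimal Depth with Added Nodes

Let $M$ be a hypernode graph Laplacian on $\{1,\dots,N\}\supset V$. The smoothness that it induces on $V$ is given by its Schur complement $M_V$, defined by
$$f^TM_Vf=\min\{g^TMg:\ g\in\mathbb R^N,\ g|_V=f\}.$$
This is a quantitative form of the graph expansions of Ricatte et al., who compare the functions for which the minimum is zero.

Let $D(n,N,\kappa,K)$ be the least $k$ such that every connected $\Delta$ on $V$ of condition number at most $\kappa$ has a $K$-approximation $M_V$ with $M\in\mathcal C_k(\{1,\dots,N\})$. The case $N=n$, $K=1$ is exact representation without added nodes.

**Theorem 11** *Let $3\le n\le N$, $N\ge4$, $K\ge1$ and $\kappa\ge2K$. Then*
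$$-5\ \le\ D(n,N,\kappa,K)-\log_{N-2}\log_2(\kappa/K)\ \le\ 54 .$$

**Proof** In this proof, $m=N-2$ and $\rho=\kappa/K$.

For the upper bound, scale $\Delta$ so that its eigenvalues on $E$ lie in $[1,\kappa]$. Replacing each of them by its maximum with $K$ gives a $K$-approximation $\Delta'$. Let $J_N$ be the projector on $\mathbf 1^\perp$ in $\mathbb R^N$, and set
$$M=(\Delta'\oplus0)+K\big(J_N-(J\oplus0)\big).$$
This matrix is connected, with nonzero eigenvalues in $[K,\kappa]$. Its second term is positive semidefinite and vanishes on the extension of any $f\in\mathbb R^V$ by its mean. Hence $M_V=\Delta'$. By Lemma 3,
$$\log_2(4\,\mathrm{ht}(M))\le2+2m+\tfrac12\log_2\rho\le m^3\log_2\rho,$$
and Theorem 4 gives the bound.

For the lower bound, let $k=D(n,N,\kappa,K)$ and $H=N^{1+m^{k+1}}$. Take $\Gamma$ from Lemma 9, and $M$ of depth at most $k$ such that $M_V$ is a $K$-approximation of $\Gamma^\dagger$. Then $M_V$ is connected and $\Gamma/K\preceq(M_V)^\dagger\preceq\Gamma$. For $y\in E$, with extension by zeros $\hat y$, we have
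$$y^T(M_V)^\dagger y=\sup_f\,(2y^Tf-f^TM_Vf)=\sup_g\,(2\hat y^Tg-g^TMg)=\hat y^TM^\dagger\hat y .$$
The last equality holds because the supremum is finite.

By Proposition 6, $M^\dagger$ is a nonnegative combination of matrices $uu^T$, with $u$ an integer vector of norm at most $N^{m^{k+1}}$. Therefore $(M_V)^\dagger$ is a nonnegative combination of matrices $xx^T$ with $x=nJ(u|_V)$. These are integer vectors of norm at most $H$. Each satisfies (2), since either $x_2=0$ or $|x_1|\le H|x_2|$. Lemma 9 gives $\rho\le71H^2$, so
$$\log_2\rho\le7+2m(1+m^{k+1})\le5m^{k+2}\le m^{k+5}.\qquad■$$

As a consequence, $\mathcal C_k\ne\mathcal C_{k+1}$ for all $k$ when $n\ge4$. Indeed, one equality would make the sequence stationary, whereas connected matrices have finite and unbounded depth.

## 5. The Class Generated by Graph Kernels

We finally describe $\mathcal C_\infty$ for every $n$. There are two obstructions to finite depth. One is the block structure of Lemma 5, and the other concerns blocks with exactly three nodes.

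**Theorem 12** *A matrix $M\in\mathcal L$ has finite depth if and only if it splits along a partition of $V$ and $M_{ij}<M_{ii}$ whenever $i\ne j$ belong to the same part of size three.*

The proof is in Appendix B. In particular, for $n\ge4$, the conjecture becomes true for connected kernels once pseudoinversion is added to convex combination. Theorem 4 says how many times it must be used.

## 6. Conclusion

We have determined how many rounds of kernel combination separate a connected hypernode graph from ordinary graphs, both for each kernel and in the worst case under approximation and added nodes. The additive constants have not been optimized, and the exact depth of small examples remains open. Our results concern expressive power only. Whether a representation of nearly optimal depth can be computed efficiently and stably is a separate question.

## References

S. Agarwal, K. Branson, and S. Belongie. Higher order learning with graphs. In *Proceedings of ICML*, pages 17–24, 2006.

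W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26:576–594, 1969.

A. Argyriou, M. Herbster, and M. Pontil. Combining graph Laplacians for semi-supervised learning. In *Proceedings of NIPS*, pages 67–74, 2005.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47:549–595, 1993.

J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.

F. Chung and J. Zeng. Forest formulas of discrete Green's functions. arXiv:2109.01324, 2021.

J. Cooper and M. Walters. Iterated point-line configurations grow doubly-exponentially. *Discrete & Computational Geometry*, 43, 2010. arXiv:0807.1549.

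D. Ismailescu and R. Radoičić. A dense planar point set from iterated line intersections. *Computational Geometry*, 27:257–267, 2004.

T. Ricatte, R. Gilleron, and M. Tommasi. Hypernode graphs for spectral learning on binary relations over sets. In *Proceedings of ECML-PKDD*, pages 662–677, 2014.

T. Ricatte, R. Gilleron, and M. Tommasi. Spectral learning with hypernode graphs: Application to skill rating for multiple players games. Manuscript, n.d.

E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica*, 3:381–392, 1983.

T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

J. A. Tropp. Integer factorization of a positive-definite matrix. arXiv:1506.00340, 2015.

## Appendix A. Proof of Theorem 8

Throughout, $m=d-1\ge2$. The operation $\star$ is monotone, and $X^{\star i}$ denotes its $i$-th iterate.

For $0\ne x\in\mathbb Z^d$, let $\lambda_1(x)\le\dots\le\lambda_m(x)$ be the Euclidean successive minima of the lattice $L_x=\mathbb Z^d\cap x^\perp$. The dual of $L_x$ is the orthogonal projection of $\mathbb Z^d$ on $x^\perp$. If $x$ is primitive, then $\det L_x=\|x\|_2$. We use three published results.

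- **Minkowski's second theorem** (see Cassels, 1959): $\prod_i\lambda_i(x)\le m^{m/2}\det L_x$.
- **Transference** (Banaszczyk, 1993): the dual of $L_x$ has a nonzero vector of norm at most $m/\lambda_m(x)$.
- **The Szemerédi–Trotter theorem** (1983; see Tao and Vu, 2006, Theorem 8.3): $\nu$ points and $\ell$ lines in the real plane have at most $4(\nu\ell)^{2/3}+4\nu+\ell$ incidences.

The last bound also holds in the projective plane, by a suitable choice of the line at infinity. If each line contains at least $s\ge2$ of the points, it gives $s\ell/2\le4(\nu\ell)^{2/3}+4\nu$, and hence
$$\ell\le2^{12}\nu^2/s^3+16\nu/s. \tag{3}$$

### A.1 Getting Started

The first lemma is an explicit construction in the spirit of von Staudt's projective arithmetic. It spends five steps where we can afford one, so we use it only a bounded number of times.

**Lemma 13** *For every integer $H\ge1$, we have $\mathcal B(H+H^2+\dots+H^m)\subset\mathcal B(H)^{\star5}$. Moreover, $\mathcal B(2^{m^8})\subset S_{49}$.*

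**Proof** We use two observations.

(i) If $X$ contains the vectors of $\mathcal B(H)$ with at most two nonzero entries, then $\mathcal B(H)\subset X^\star$. Indeed, if $x_j\neq0$, the vectors $x_je_i-x_ie_j$ with $i\ne j$ span $x^\perp$.

(ii) If $X$ contains all the $e_l$ and a vector $y$ with $(y_i,y_j)\ne(0,0)$, where $i\ne j$, then $y_je_i-y_ie_j\in X^\star$. Indeed, this vector is normal to the hyperplane spanned by $y$ and the $e_l$ with $l\ne i,j$.

By (i), all iterates of $\mathcal B(H)$ contain $\mathcal B(H)$. They are also invariant under permutations of coordinates.

Let $H'=H+\dots+H^m$. Every integer $a$ with $|a|\le H'$ is the last term $y_m$ of a sequence $y_1=c_1$, $y_i=Hy_{i-1}+c_i$, with integers $|c_i|\le H$. The vector $(1,y_1,\dots,y_m)$ solves $m$ independent homogeneous equations with coefficient vectors in $\mathcal B(H)$, so it lies in $\mathcal B(H)^\star$. By (ii), $ae_i-e_j\in\mathcal B(H)^{\star2}$ for all $i\ne j$.

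For $|a|,|b|\le H'$, the vector $(1,a,b,0,\dots,0)$ is normal to $ae_1-e_2$, $be_1-e_3$, $e_4,\dots,e_d$, so it lies in $\mathcal B(H)^{\star3}$. By (ii), $\mathcal B(H)^{\star4}$ contains the vectors of $\mathcal B(H')$ with at most two nonzero entries. Now (i) proves the first assertion.

The set $S_1$ contains every nonzero $0/1$ vector. So $S_2$ contains the $e_i$ and all permutations of $(1,1,-1,0,\dots,0)$, which is normal to $e_1+e_3,e_2+e_3,e_4,\dots,e_d$. Applying (ii) and then (i) gives $\mathcal B(1)\subset S_4$. The first assertion yields $\mathcal B(2)\subset S_9$, and then $\mathcal B(2^{m^i})\subset S_{9+5i}$ for all $i\ge0$. ■

### A.2 Most Hyperplanes Are Spanned by Short Vectors

**Lemma 14** *Let $R\ge1$ and $t>0$. At most $R^{d+1}(54m/t)^m$ vectors $x\in\mathcal B(R)$ satisfy $\lambda_m(x)>t$.*

**Proof** For such an $x$, transference gives $y\in\mathbb Z^d\setminus\mathbb Rx$ and $\theta\in\mathbb R$ with $\|y-\theta x\|_2\le m/t$. Let $q=\|x\|_\infty$. At the cost of a factor $2d$ in the count, fix $j$ and assume $x_j=q$. Subtracting an integer multiple of $x$ from $y$, we may assume that $a=y_j$ lies in $\{0,\dots,q-1\}$. The vector
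$$z=y-\frac aqx=(y-\theta x)-(a-\theta q)\frac xq$$
is nonzero and satisfies $\|z\|_\infty\le\varepsilon$, where $\varepsilon=2m/t$.

Fix $q$ and $a$, and write $a/q=b/r$ in lowest terms. Since $rz$ is a nonzero integer vector, $r\varepsilon\ge1$. For each $i\ne j$, we have $bx_i\equiv-rz_i\pmod r$. This leaves at most $2r\varepsilon+1\le3r\varepsilon$ residues for $x_i$. Each residue has at most $3q/r$ representatives in $[-q,q]$, so there are at most $9\varepsilon q$ choices for $x_i$. The total is at most
$$2d\sum_{1\le q\le R}q(9\varepsilon q)^m\le2d\,R^{d+1}(18m/t)^m,$$
and $2d\le3^m$. ■

### A.3 Almost Full Boxes Grow at the Optimal Rate

Set
$$p=m^{-25m},\qquad T=m^{36m}.$$
We call $X$ *$H$-dense* if $|\mathcal B(H)\setminus X|\le pH^d$.

**Lemma 15** *If $H\ge T^2$ and $X$ is $H$-dense, then $X^\star$ is $R$-dense for $R=H^m/T$.*

**Proof** By Lemma 14, the number of $x\in\mathcal B(R)$ with $\lambda_m(x)>H/(4m)$ is at most
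$$R^d(216m^2)^m/T\le m^{-26m}R^d\le pR^d/2,$$
where we used $216\le m^8$. Call $x\in\mathcal B(R)$ *exceptional* if $\lambda_m(x)\le H/(4m)$ and $x\notin X^\star$. Both conditions depend only on the line $\mathbb Rx$. It suffices to show that the number $F$ of exceptional vectors is at most $pR^d/2$.

Let $x$ be primitive and exceptional. Choose independent $v_1,\dots,v_m\in L_x$ with $\|v_i\|_2=\lambda_i(x)$, and let
$$N_i=\Big\lfloor\frac H{m\lambda_i(x)}\Big\rfloor\ge4,\qquad P=\Big\{\sum_ia_iv_i:\ a_i\in\{1,\dots,N_i\}\Big\}\subset\mathcal B(H)\cap x^\perp .$$
Minkowski's theorem, together with $2m\le m^2$ and $d\le m^m$, gives
$$|P|\ge\frac{H^m}{(2m)^m\,m^{m/2}\sqrt d\,\|x\|_\infty}\ge m^{33m}\frac R{\|x\|_\infty}. \tag{4}$$

A proper subspace of $x^\perp$ misses some $v_i$, and so meets each line of direction $v_i$ at most once. It therefore contains at most $|P|/4$ points of $P$. This applies to $W=\mathrm{Span}(X\cap x^\perp)$, which is proper because $x\notin X^\star$. All points of $P\setminus W$ belong to $\mathcal B(H)\setminus X$.

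*Case $m\ge3$.* Choose $m$ points of $P$ successively, each outside $W$ and outside the span of the preceding ones. By (4), and since $R/\|x\|_\infty\ge1$, this gives at least
$$(|P|/2)^m\ge(m^{33m}/2)^m\,R/\|x\|_\infty$$
ordered independent $m$-tuples in $\mathcal B(H)\setminus X$. Each tuple determines the line $\mathbb Rx$, and that line carries at most $2R/\|x\|_\infty$ vectors of $\mathcal B(R)$. There are at most $(pH^d)^m=p^mT^dR^d$ tuples in all. Hence
$$F\le2^{m+1}m^{-33m^2}p^mT^dR^d=2^{m+1}m^{36m-22m^2}R^d\le2^{m+1}m^{-30m}R^d\le pR^d/2 .$$

*Case $m=2$.* Here $p=2^{-50}$ and $T=2^{72}$. Counting pairs is too weak in this case, and we count incidences instead. The vectors of $\mathcal B(H)\setminus X$ define $\nu\le pH^3$ points of the projective plane.

The proportion of pairs $(a_1,a_2)$ in the definition of $P$ that are not coprime is at most $\sum_{l\ge2}l^{-2}<2/3$. Coprime pairs give distinct projective points, and at most one of them lies in $W$. As $|P|\ge16$, the projective line $x^\perp$ contains at least $|P|/3-1\ge|P|/4$ of the $\nu$ points. By (4), this is at least $2^{64}g$ whenever $\|x\|_\infty\le R/g$.

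Every exceptional vector has the form $gx$, where $1\le g\le R$ is an integer and $x$ is primitive and exceptional with $\|x\|_\infty\le R/g$. Each projective line has two primitive normals. So (3) gives
$$F\le2\sum_{1\le g\le R}\Big(\frac{2^{12}\nu^2}{2^{192}g^3}+\frac{16\nu}{2^{64}g}\Big)\le2^{-178}\nu^2+2^{-59}\nu R .$$
Now $\nu^2\le p^2T^3R^3=2^{166}pR^3$. Also $H\ge T^2$ implies $H^3\le R^2$, so $\nu R\le pR^3$. Thus $F\le(2^{-12}+2^{-59})pR^3\le pR^3/2$. ■

### A.4 Recovering the Missing Vectors

The last lemma writes an arbitrary vector as a difference of two typical ones. This is the idea behind self-correction in Blum et al. (1993).

**Lemma 16** *If $H\ge T^2$ and $X$ is $H$-dense, then $\mathcal B(H/2)\subset X^{\star2}$.*

**Proof** Suppose that $x\in\mathcal B(H/2)\setminus X^{\star2}$. Then some nonzero $y\in x^\perp$ is orthogonal to all of $X^\star\cap x^\perp$.

Let $Q=\mathbb Z^d\cap[-H/2,H/2]^d$. A proper subspace of $\mathbb R^d$ contains at most $|Q|/4$ points of $Q$. Also $pH^d\le2^dp|Q|\le|Q|/4$. We can therefore choose $u_1,\dots,u_{d-2}\in Q$ successively so that
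$$u_i\notin\mathrm{Span}(x,y,u_1,\dots,u_{i-1}),\qquad u_i\in X,\qquad u_i+x\in X .$$
Indeed, the first condition excludes at most $|Q|/4$ points and ensures that $u_i,u_i+x\in\mathcal B(H)$. Each of the other two then excludes at most $|Q|/4$ further points.

The vectors $u_1,\dots,u_{d-2},u_1+x$ of $X$ span a hyperplane that contains $x$ but not $y$. A nonzero integer normal to it belongs to $X^\star\cap x^\perp$ and is not orthogonal to $y$. This is a contradiction. ■

**Proof of Theorem 8** For $m\ge2$, we have $\log_2(T^2)=72m\log_2m\le m^8$. By Lemma 13, $S_{49}$ contains $\mathcal B(T^2)$.

Let $H_0=T^2$ and $H_{i+1}=H_i^m/T$. By induction, $H_i\ge T^{m^i+1}\ge T^2$. Lemma 15 shows that $S_{49+i}$ is $H_i$-dense for every $i\ge0$. By Lemma 16, and since $T\ge2^m$,
$$S_{51+i}\supset\mathcal B(H_i/2)\supset\mathcal B\big(T^{m^i}\big)\supset\mathcal B\big(2^{m^{i+1}}\big).$$
Taking $i=j-1$ proves the theorem. ■

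## Appendix B. Proof of Theorem 12

By Lemma 5 and extension by zeros, $M$ has finite depth if and only if it splits into blocks of finite depth. Connected blocks of size one or two are graph Laplacians. Connected blocks of size at least four have finite depth by Lemma 3 and Theorem 4. It remains to treat connected matrices for $n=3$.

In that case $E$ is a plane. The vectors $e_i-e_j$ and $e_i+e_j-2e_l$, where $\{i,j,l\}=\{1,2,3\}$, span six lines. These are spaced by $30^\circ$, and the two types alternate. The corresponding rank-one projectors are the vertices of a regular hexagon. Let $\mathcal H$ be the cone they generate.

For $i\ne j$, the form $x_i(x_i-x_j)$ vanishes on two consecutive lines and is positive on the other four. So the six facets of $\mathcal H$ are given by $M_{ij}=M_{ii}$, and
$$\mathrm{int}\,\mathcal H=\{M:\ M_{ij}<M_{ii}\text{ for all }i\ne j\}.$$

Since $e_i+e_j-2e_l$ is orthogonal to $e_i-e_j$, Lemma 7 gives $\mathcal H\subset\overline{\mathcal C_1}$. By convexity, $\mathrm{int}\,\mathcal H\subset\mathcal C_1$.

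Conversely, let $\mathcal S$ consist of $0$, the Laplacians of single weighted edges, and $\mathrm{int}\,\mathcal H$. Two different edges give nonadjacent vertices of the hexagon, so their positive combinations are interior to $\mathcal H$. Hence $\mathcal S$ is a convex cone containing $\mathcal C_0$.

On a plane, the inverse of a positive definite operator $A$ is $OAO^T/\det A$, where $O$ is the rotation by $90^\circ$. This rotation permutes the six lines, so inversion preserves $\mathrm{int}\,\mathcal H$. Thus $\mathcal S$ is closed under pseudoinversion, and $\mathcal C_\infty\subset\mathcal S$. The connected members of $\mathcal C_\infty$ are therefore exactly the matrices of $\mathrm{int}\,\mathcal H$. ■
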